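# The LOCC Entanglement Cost Bounds the Sampling Exponent of Circuit Knitting in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuit knitting replaces a nonlocal quantum operation by local operations and classical communication (LOCC) at the price of extra samples. Jing, Zhu and Wang bounded this overhead from below through entanglement costs under operations stronger than LOCC, and asked for a bound through the LOCC entanglement cost $E_C$ itself. We prove such a bound for every finite-dimensional bipartite channel. Let $d$ be the product of its input and output dimensions, and let $\hat E_C=E_C/\log(2+1/E_C)$. The regularized overhead is at least $2^{\hat E_C^2/\mathrm{poly}(d)}$, and the overhead of a single exact cut is at least $2^{\hat E_C/\mathrm{poly}(d)}$. The first bound survives any fixed trace-norm error below one on the Choi state of the whole block, and under that error criterion the power two is optimal. The second is optimal up to the factor $\mathrm{poly}(d)$. Some dependence on $d$ is unavoidable: there are states with overhead arbitrarily close to one and arbitrarily large $E_C$. The main tool is a protocol that implements any channel within distance $\delta\le1$ of LOCC at a rate of $\mathrm{poly}(d)\,\delta\log(2/\delta)$ ebits.

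## I. Introduction

Two quantum processors joined by a classical link can still estimate the output of a circuit that entangles them. In circuit knitting [2–4], each operation crossing the link is written as a signed combination of LOCC operations, which are then sampled. If the coefficients have total size $\gamma$, the standard estimator uses about $\gamma^2$ times as many runs. Cutting several operations jointly can lower the overhead [4, 5], so the fundamental quantity is its regularization $\gamma^\infty_{\rm LOCC}$.

The processors could instead implement the operation by consuming entanglement. The rate at which they must do so is the entanglement cost of the bipartite channel [6]. Jing, Zhu and Wang [1], building on Ref. [7], connected the two prices:

$$
\gamma^\infty_{\rm LOCC}(\mathcal N)\ge 2^{E^{\mathcal F}_{C,0}(\mathcal N)}. \tag{1}
$$

Here $E^{\mathcal F}_{C,0}$ is the exact cost when the free class $\mathcal F$ consists of separability-preserving or of positive-partial-transpose (PPT) operations. They named a bound in terms of the LOCC cost $E_C$ as their eventual goal and left it open for general channels.

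The relaxed costs are now much better understood. Piveteau [8] developed their relation to regularized overheads, with and without error. The exact PPT cost of states has been shown to be efficiently computable, and even given by one semidefinite program [9]. But no relaxation of this kind can see the difference between LOCC and separable channels [10]. For every separable channel, the right-hand side of Eq. (1) is one.

Nor can one simply write $E_C$ in Eq. (1). Sen and Lami [11] found that flower states have $E_C=\log(2\sqrt k)$, while their exact non-entangling cost is $\log(1+\sqrt k)$. For states the latter equals $\log\gamma^\infty_{\rm LOCC}$ [4, 8]. This gap is less than one ebit, and it leaves open what relation does hold.

### A. Summary of results

Let $d$ be the product of the four input and output dimensions of $\mathcal N$, and let $\hat E_C=E_C/\log(2+1/E_C)$. We prove that, for an absolute constant $C$,

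$$
\gamma^\infty_{\rm LOCC}(\mathcal N)\ge 2^{d^{-C}\hat E_C(\mathcal N)^2},
\qquad
\gamma_{\rm LOCC}(\mathcal N)\ge 2^{d^{-C}\hat E_C(\mathcal N)}. \tag{2}
$$

Both sides now refer to LOCC, with no restriction on the number of rounds. The first bound extends to finitely many distinct channels and to approximate decompositions. Its proof also gives exponential overhead for separable channels that are not limits of LOCC channels.

We also examine the form of Eq. (2). The logarithm in the second bound is necessary already for two qubits. The square in the first is necessary when error on the Choi state is allowed. No nontrivial bound independent of $d$ exists. Because of the factor $d^{-C}$, Eq. (1) remains numerically stronger for gates such as CNOT, and one should use the larger of the two bounds.

Several ideas come from earlier work. Our passage from many channel uses to one adapts the conditioning method of Raz [12] and of Braverman, Rao, Weinstein and Yehudayoff [13]. Piani [14] used local measurements to control regularized entanglement measures of states. We describe protocols by bi-martingales [15], and limit their length with concave value functions, as in classical interactive computation [16]. The use of weak entanglement to implement weak gates goes back to Cirac, Dür, Kraus and Lewenstein [17]. Continuity of $E_C$ is known for states [18]. The difficulty for channels is that a correction has to be carried through an interactive protocol whose measurements cannot be undone.

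Section II fixes the definitions. Section III states the main theorems and reduces them to two propositions. Section IV treats examples and circuits with many cuts, and Section V lists open questions. The remaining proofs are in the appendices.

## II. Preliminaries

All systems are finite-dimensional, logarithms are binary, and $h_2$ is the binary entropy. For a channel $\mathcal N_{AB\to A'B'}$, Alice holds $A,A'$ and Bob holds $B,B'$. Its *total dimension* is $d_Ad_Bd_{A'}d_{B'}$, and $d\ge2$ always denotes an upper bound on it. We write $f\lesssim g$ if $f\le d^Cg$ for an absolute constant $C$.

The normalized Choi operator of a map $\mathcal E$ is $J_{\mathcal E}$. It acts on $\bar AA'\bar BB'$, where $\bar A,\bar B$ are reference systems. An LOCC protocol may have any finite number of rounds and outcomes. States are regarded as channels with trivial input.

### A. Two simulations of a bipartite channel

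*Simulation by sampling.* A quasiprobability decomposition of a Hermiticity-preserving map $\mathcal E$ is an identity

$$
\mathcal E=\gamma\sum_ts_t\mathcal M_t,\qquad s_t\in[-1,1], \tag{3}
$$

where $\{\mathcal M_t\}$ is an LOCC instrument. The infimum of $\gamma\geq0$ is $\gamma_{\rm LOCC}(\mathcal E)$. This definition allows weights that depend on measurement outcomes [19]. It includes the combinations $\sum_ja_j\mathcal M_j$ of LOCC channels used in Ref. [1], with $\gamma=\sum_j|a_j|$, so our lower bounds apply to those too. We set

$$
\gamma^\infty_{\rm LOCC}(\mathcal N)=\lim_{n\to\infty}\gamma_{\rm LOCC}(\mathcal N^{\otimes n})^{1/n},
\qquad
\gamma^\varepsilon_{\rm LOCC}(\mathcal N)=\inf_{\|J_{\mathcal E}-J_{\mathcal N}\|_1\le\varepsilon}\gamma_{\rm LOCC}(\mathcal E).
$$

A lower bound on $\gamma^\varepsilon_{\rm LOCC}$ also holds when the error is measured in diamond norm.

*Simulation with entanglement.* The cost $E_C(\mathcal N)$ is the infimum of the rates $R$ such that LOCC and $nR$ ebits implement $\mathcal N^{\otimes n}$ with diamond-norm error tending to zero. We put $\hat E_C=0$ when $E_C=0$.

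Vanishing error is the appropriate notion here. Every entangled pure two-qubit state has zero-error LOCC cost one, although its overhead can be arbitrarily close to one.

## III. Sampling cost is exponentially lower bounded in terms of the LOCC entanglement cost

### A. Joint cuts and single cuts

**Theorem 1.** *There is an absolute constant $C$ such that, for all bipartite channels $\mathcal N_1,\dots,\mathcal N_n$ of total dimension at most $d$ each, and all $0\le\varepsilon<1$,*

$$
\gamma^\varepsilon_{\rm LOCC}(\mathcal N_1\otimes\dots\otimes\mathcal N_n)\ge(1-\varepsilon)\,2^{d^{-C}\sum_i\hat E_C(\mathcal N_i)^2}-1 .
$$

*In particular, $\gamma^\infty_{\rm LOCC}(\mathcal N)\ge2^{d^{-C}\hat E_C(\mathcal N)^2}$.*

When a channel is cut exactly and on its own, the square can be removed.

**Theorem 2.** *There is an absolute constant $C$ such that every bipartite channel of total dimension at most $d$ satisfies $\gamma_{\rm LOCC}(\mathcal N)\ge2^{d^{-C}\hat E_C(\mathcal N)}$.*

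### B. The overlap defect

Both theorems pass through one single-copy quantity.

**Definition.** For completely positive (CP) maps $\mathcal E_1,\mathcal E_2$, let

$$
\mu(\mathcal E_1,\mathcal E_2)=\inf\ \max_{j,k\in\{1,2\}}\|I-V_j^\dagger V_k\|_\infty ,
$$

where the infimum is over Stinespring operators $V_1,V_2$ of the two maps with a common environment. The *overlap defect* $\mu(\mathcal N)$ of a channel is the infimum of $\mu(\mathcal M,\mathcal N)$ over LOCC channels $\mathcal M$.

**Lemma 3.**

*(a) For CP maps, $\mu(\mathcal E_1,\mathcal E_3)\le7\max\{\mu(\mathcal E_1,\mathcal E_2),\mu(\mathcal E_2,\mathcal E_3)\}$.*

*(b) For a CP map $\mathcal E$ and a channel $\mathcal N$, $\mu(\mathcal E,\mathcal N)\lesssim\|J_{\mathcal E}-J_{\mathcal N}\|_2$.*

*(c) We have $\mu(\mathcal N)\le1$, and $\mu(\mathcal N)=0$ exactly when $\mathcal N$ is a limit of LOCC channels.*

The proof is in Appendix A. The defect forces an overhead that joint cutting cannot remove.

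**Proposition 4.** *Under the assumptions of Theorem 1, for an absolute constant $C$,*

$$
\gamma^\varepsilon_{\rm LOCC}(\mathcal N_1\otimes\dots\otimes\mathcal N_n)\ge(1-\varepsilon)\,2^{d^{-C}\sum_i\mu(\mathcal N_i)^2}-1 .
$$

The proof, in Appendix B, constructs a test that the target almost always passes. If an LOCC protocol passed it too often, conditioning on that event would give approximate single-copy protocols, which we round to genuine ones with small defect.

Conversely, a small defect can be repaired with little entanglement.

**Proposition 5.** *Every bipartite channel satisfies $E_C(\mathcal N)\lesssim\mu(\mathcal N)\log(2/\mu(\mathcal N))$, where the right-hand side is zero if $\mu(\mathcal N)=0$.*

The proof is in Appendix C. The parties run a nearby LOCC protocol in superposition with two weak branches, in each of which one party holds the entire input. In every round they move amplitude from these branches into the main one, so that the final Kraus operators are exactly those of $\mathcal N$. All quantum messages are mostly vacuum and can be compressed.

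*Proof of Theorems 1 and 2.* Write $\mu=\mu(\mathcal N)$ and assume $E_C>0$. Proposition 5 gives $E_C\lesssim\sqrt\mu$, so $\log(2/\mu)\lesssim\log(2+1/E_C)$. Using the proposition again,

$$
\hat E_C(\mathcal N)\lesssim\mu(\mathcal N). \tag{4}
$$

Theorem 1 now follows from Proposition 4.

For Theorem 2, take a decomposition (3) of $\mathcal N$ and let $\mathcal M=\sum_t\mathcal M_t$. The operator $J_{\mathcal M}-J_{\mathcal N}/\gamma$ is positive and has trace $1-1/\gamma$. Hence $\|J_{\mathcal M}-J_{\mathcal N}\|_1\le2(1-1/\gamma)\le2\ln\gamma$. Lemma 3(b) gives $\mu\lesssim\log\gamma$, and Eq. (4) finishes the proof. ∎

## IV. Consequences for circuit knitting

### A. Three specific operations

Consider first the channel that measures two qutrits in the domino basis and gives the outcome to both parties. It is separable, so Eq. (1) is trivial for it. It is not a limit of LOCC channels [10], so Lemma 3(c) and Proposition 4 give $\gamma^\infty_{\rm LOCC}>1$. Along its tensor powers, $\log\gamma^\infty_{\rm LOCC}$ grows linearly while both exponents in Eq. (1) stay zero.

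The next two examples, proved in Appendix D, show how far the theorems can be improved.

**Proposition 6.** *For $0<q<1/2$ there is a two-qubit state $\rho_q$ with*

$$
\gamma_{\rm LOCC}(\rho_q)\le1+4q,\qquad E_C(\rho_q)\ge h_2\big(q(1-q)/4\big).
$$

As $q\to0$ we get $\log\gamma_{\rm LOCC}=O(\hat E_C)=o(E_C)$. So the logarithm in Theorem 2 is needed, and $\gamma^\infty_{\rm LOCC}\ge2^{cE_C}$ fails on two qubits for every $c>0$.

Now fix $\tau>0$ and take $\lfloor\tau/q\rfloor$ copies of $\rho_q$. Their overhead is at most $e^{4\tau}$, while their entanglement cost diverges as $q\to0$. Thus no nontrivial lower bound in terms of $E_C$ alone is possible.

The example also contradicts the inequality for states in Appendix F of Ref. [1], if the cost there is read as the LOCC cost. That argument uses a reversibility theorem that holds for a larger class of operations.

**Proposition 7.** *Let $\mathcal U_\theta$ be the two-qubit gate $e^{i\theta Z\otimes Z}$. As $\theta\to0^+$, we have $E_C(\mathcal U_\theta)=\Omega(\theta)$, and for every $\varepsilon\in(0,1)$,*

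$$
\limsup_{n\to\infty}\tfrac1n\log\gamma^\varepsilon_{\rm LOCC}(\mathcal U_\theta^{\otimes n})=O\big(\theta^2\log(1/\theta)\big).
$$

So the power two in the first inequality of Theorem 1 cannot be lowered for any $\varepsilon>0$.

### B. Circuits with many cuts

Suppose a circuit contains channels $\mathcal N_1,\dots,\mathcal N_n$ of total dimension at most $d$, each cut exactly and separately. By Theorem 2, the sampling factor obeys

$$
\prod_i\gamma_{\rm LOCC}(\mathcal N_i)^2\ge4^{d^{-C}\sum_i\hat E_C(\mathcal N_i)} .
$$

For joint approximate cuts, the LOCC cost controls the exponent from both sides.

**Corollary 8.** *For every bipartite channel of total dimension at most $d$ and every $\varepsilon\in(0,1)$, all limit points of $\frac1n\log\gamma^\varepsilon_{\rm LOCC}(\mathcal N^{\otimes n})$ lie between $d^{-C}\hat E_C(\mathcal N)^2$ and $E_C(\mathcal N)$.*

*Proof.* The lower bound follows from Theorem 1 and the trivial bound $\gamma^\varepsilon_{\rm LOCC}\ge1-\varepsilon$. For the upper bound, take an entanglement-assisted simulation and replace its maximally entangled state of rank $k$ by a decomposition with overhead $2k-1$ [20]. ∎

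## V. Concluding remarks

In every fixed dimension, a channel that is expensive to implement with LOCC and entanglement is also expensive to knit. We have found the optimal dependence on $E_C$ for single exact cuts, up to a polynomial in the dimension. For joint cuts with error on the Choi state, we have found it up to a further logarithmic factor.

For the exact regularized overhead, and for diamond-norm error, we do not know whether the square is needed. Proposition 6 excludes a linear bound, but leaves room for $\log\gamma^\infty_{\rm LOCC}\gtrsim\hat E_C$. We have also made no attempt to optimize $C$, and the true dependence on the dimension may be much milder than polynomial.

---

# Appendices

Appendix A collects the basic tools and proves Lemma 3. Appendices B and C prove Propositions 4 and 5 and are independent of each other. Appendix D treats the examples.

## Appendix A: Notation and basic tools

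Write $\mathrm{Ad}_K(\rho)=K\rho K^\dagger$. The *effect* of a CP map $\mathcal A$ is $\mathcal A^\dagger(I)$. An effect on $A$ is *normalized* if its trace is $d_A$, which means that $J_{\mathcal A}$ is a state. We use two elementary facts.

**(F)** If $K^\dagger K=L^\dagger L$, then $L=WK$ for an isometry $W$ defined on the range of $K$. Consequently, a CP map with effect $K^\dagger K$ equals $\mathrm{Ad}_K$ followed by a channel.

**(S)** If $S\ge sI$ and $T\ge tI$ with $s,t\ge0$, then each of $\|SX\|_2$, $\|XT\|_2$ and $(s+t)\|X\|_2$ is at most $\|SX+XT\|_2$.

To see (S), write $X$ in the eigenbases of $S$ and $T$. Note that $SX+XT=T^2-S^2$ when $X=T-S$.

A *tree* is a finite rooted tree with positive transition probabilities $\pi(w|v)$, in which each internal node belongs to Alice or Bob. We write $o$ for the root, $t$ for a leaf, and $\pi(v)$ for the probability of reaching $v$. The symbol $\mathbb E$ averages over paths, and $\mathbb E_w$ averages over the children of the current node $v$.

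A *martingale* is a matrix-valued function on the nodes with $Z_v=\mathbb E_wZ_w$. It satisfies

$$
\mathbb E\|Z_t\|_2^2=\|Z_o\|_2^2+\sum_v\pi(v)\,\mathbb E_w\|Z_w-Z_v\|_2^2 . \tag{A1}
$$

A martingale is *Alice's* if it changes only on leaving her nodes, and likewise for Bob. The tensor product of one of each is again a martingale.

**Lemma 9.** *The LOCC channels are exactly the maps $\mathbb E\,\mathcal A_t\otimes\mathcal B_t$, where $\mathcal A_t,\mathcal B_t$ are CP maps whose effects are the leaf values of an Alice martingale $\alpha$ and a Bob martingale $\beta$ of normalized effects, both starting at $I$. Such a channel can be run with one round per level of the tree, using only the registers $A$ and $B$, followed by local channels.*

*Proof.* Given the martingales, Alice applies the Kraus operators $\sqrt{\pi(w|v)}\,\alpha_w^{1/2}\alpha_v^{-1/2}$ at her nodes. They are complete on the support of $\alpha_v$, and an outcome that never occurs completes the instrument. Bob acts likewise. The accumulated operator is $\sqrt{\pi(t)}\,\alpha_t^{1/2}\otimes\beta_t^{1/2}$, and (F) supplies the final channels.

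Conversely, given a protocol, let $\pi$ be the law of its transcript on the maximally mixed input. The map accumulated at each node is a product of CP maps. Their normalized effects are the required martingales. ∎

*Proof of Lemma 3.* (a) Two Stinespring operators of one map differ by a unitary on a sufficiently large environment. So we may use the same $V_2$ in both pairs. If all the relevant norms are at most $\delta$, then $\|V_1-V_2\|_\infty^2$ and $\|V_3-V_2\|_\infty^2$ are at most $4\delta$. Now use

$$
I-V_1^\dagger V_3=(I-V_1^\dagger V_2)+(I-V_2^\dagger V_3)-(I-V_2^\dagger V_2)-(V_1-V_2)^\dagger(V_3-V_2).
$$

(b) Let $S=J_{\mathcal N}^{1/2}$ and $T=J_{\mathcal E}^{1/2}$. Read their columns, multiplied by $\sqrt{d_Ad_B}$, as Kraus operators. The map $X\mapsto d_Ad_B(\mathrm{Tr}_{A'B'}X)^{\mathsf T}$ sends $S^2$, $T^2$ and $ST$ to $I$, $V_{\mathcal E}^\dagger V_{\mathcal E}$ and $V_{\mathcal E}^\dagger V_{\mathcal N}$, respectively. By (S), $\|ST-S^2\|_2\le\|T^2-S^2\|_2$.

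(c) Orthogonal environments give $\mu\le1$. The second claim follows from (b) and from $\|V_1-V_2\|_\infty^2\le2\|I-V_1^\dagger V_2\|_\infty$ for isometries. ∎

## Appendix B: Proof of the lower bound for joint cuts

An *approximate protocol* consists of:

- a tree;
- CP maps $\mathcal A_t,\mathcal B_t$ at its leaves, with normalized effects $\alpha_t,\beta_t$;
- an Alice martingale $\alpha'$ and a Bob martingale $\beta'$, both starting at $I$, which are Hermitian but need not be positive.

For a Hermitian operator $X$ on $\bar AA'\bar BB'$, define

$$
\nu(X)^2=\inf\Big\{\mathbb E\|\alpha_t-\alpha'_t\|_2^2+\mathbb E\|\beta_t-\beta'_t\|_2^2+\big\|X-\mathbb EJ_{\mathcal A_t\otimes\mathcal B_t}\big\|_2^2\Big\}, \tag{B1}
$$

with the infimum over approximate protocols. The function $\nu$ is 1-Lipschitz. The function $\nu^2$ is convex, since two trees can be joined under a new root.

### 1. Rounding an approximate protocol

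**Lemma 10.** *Every channel satisfies $\mu(\mathcal N)\lesssim\nu(J_{\mathcal N})$.*

*Proof.* Take an approximate protocol for which the expression in (B1), with $X=J_{\mathcal N}$, is below $\epsilon^2$. Since $\mu\le1$, we may assume $\epsilon\le1$.

*Step 1: Regularization.* Extend $\alpha_t$ to a martingale $\alpha_v$, and put $q_v=\mathbb E_w\|\alpha_w-\alpha_v\|_2^2$ at Bob's nodes. Replace $\alpha'$ by $I$ plus the sum of the increments of $\alpha$ at Alice's nodes. By (A1) this does not increase the error, and

$$
\mathbb E\|\alpha_t-\alpha'_t\|_2^2=\|\alpha_o-I\|_2^2+\sum_{v\text{ of Bob}}\pi(v)q_v\le\epsilon^2 .
$$

Set $\kappa_o=\epsilon$. For a child $w$ of $v$, set $\kappa_w=\kappa_v$ if $v$ is Alice's, and $\kappa_w=(\kappa_v^2+q_v)^{1/2}$ if $v$ is Bob's. Then $\mathbb E\kappa_t^2\le2\epsilon^2$. Exchanging the parties defines $\beta_v$, $\beta'_v$ and a counterpart $\lambda_v$ of $\kappa_v$.

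Cut each path at the first node where one of $\kappa$, $\lambda$, $\|\alpha-\alpha'\|_2$, $\|\beta-\beta'\|_2$ exceeds one. Place there any CP maps with effects $\alpha_v,\beta_v$. By the Markov and Doob inequalities, a cut occurs with probability at most $6\epsilon^2$. The four quantities have increments $\lesssim1$, so on the new tree they are all $\lesssim1$. The mean-square bounds above still hold.

For fixed local channels $\mathcal D,\mathcal D'$, the map

$$
\mathcal P=\mathbb E\,(\mathcal A_t+\kappa_t\mathcal D)\otimes(\mathcal B_t+\lambda_t\mathcal D')
$$

therefore obeys $\|J_{\mathcal P}-J_{\mathcal N}\|_2\lesssim\epsilon$. By Lemma 3, it suffices to find an LOCC channel $\mathcal M$ with $\mu(\mathcal M,\mathcal P)\lesssim\epsilon$.

*Step 2: The LOCC channel.* Let $S_v=(\alpha_v+\kappa_vI)^{1/2}$. At her nodes Alice applies the instrument $\{\sqrt{\pi(w|v)}\,S_wS_v^{-1}\}$. Omitting the probability factors, her accumulated operator $a_v$ starts at $I$, obeys $a_w=S_wS_v^{-1}a_v$ at her nodes, and is unchanged at Bob's. Bob does the same with $T_v=(\beta_v+\lambda_vI)^{1/2}$ and accumulates $b_v$.

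At a leaf, they apply the local channels that, by (F), turn $\mathrm{Ad}_{S_t}$ and $\mathrm{Ad}_{T_t}$ into the two factors of $\mathcal P$. Call the result $\mathcal M$. Using the same dilations of these local channels for both maps,

$$
V_{\mathcal M}^\dagger V_{\mathcal P}=\mathbb E\,(S_t^2-\xi_t)\otimes(T_t^2-\zeta_t),
\qquad
V_{\mathcal P}^\dagger V_{\mathcal P}=\mathbb E\,S_t^2\otimes T_t^2 , \tag{B2}
$$

where $e_v=S_v-a_v$, $\xi_v=e_v^\dagger S_v$, and $\zeta_v$ is Bob's counterpart of $\xi_v$.

*Step 3: The size of $e_v$.* Put $z_v=\|e_v\|_2$, so that $z_o\lesssim\epsilon$. At Alice's nodes, $e_w=S_wS_v^{-1}e_v$. Hence $\mathbb E_wz_w^2=z_v^2$ and $\mathbb E_w\xi_w=\xi_v$ there.

At a node of Bob, write $\kappa=\kappa_v$ and let $\kappa'$ be the common value at its children. Put $X_w=S_w-S_v=e_w-e_v$ and $\bar X=\mathbb E_wX_w$. We have

$$
\mathbb E_w\|S_w^2-S_v^2\|_2^2=q_v+d_A(\kappa'-\kappa)^2\lesssim\kappa'^2-\kappa^2 .
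$$

Thus (S) gives

$$
\mathbb E_w\|X_wS_w\|_2^2\lesssim\kappa'^2-\kappa^2,
\qquad
\mathbb E_w\|X_w\|_2^2\lesssim\kappa'-\kappa. \tag{B3}
$$

Also $S_v\bar X+\bar XS_v=(\kappa'-\kappa)I-\mathbb E_wX_w^2$, and therefore

$$
\|\bar XS_v\|_2\lesssim\kappa'-\kappa,
\qquad
\|\bar X\|_2\lesssim\sqrt{\kappa'}-\sqrt\kappa. \tag{B4}
$$

The first bound is (S). The second follows from (S) if $\kappa'\le4\kappa$, and from (B3) otherwise. Consequently,

$$
\mathbb E_wz_w^2-z_v^2\lesssim u_v:=z_v(\sqrt{\kappa'}-\sqrt\kappa)+\kappa'-\kappa .
$$

Let $z_*$ be the maximum of $z_v$ along a path. The sum of $u_v$ along that path is at most $z_*\sqrt{\kappa_t}+\kappa_t$. Put $m=\epsilon+\mathbb E[z_*\sqrt{\kappa_t}]$, which is finite. Then $\mathbb Ez_\tau^2\lesssim m$ for every stopping time $\tau$.

Stopping when $z$ first exceeds $y$ gives $\Pr(z_*>y)\lesssim m/y^2$, and integration gives $\|z_*\|_{L^{12/7}}\lesssim\sqrt m$. Since $\|\sqrt{\kappa_t}\|_{L^4}\lesssim\sqrt\epsilon$, Hölder's inequality yields $m\lesssim\epsilon+\sqrt{m\epsilon}$. Hence $m\lesssim\epsilon$, and

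$$
\mathbb Ez_t^2\lesssim\epsilon,\qquad
\|z_*\|_{L^{12/7}}\lesssim\sqrt\epsilon,\qquad
\mathbb E\sum_vu_v\lesssim\epsilon. \tag{B5}
$$

*Step 4: The terms linear in $e_v$.* We show that $\|\mathbb E\,\xi_t\otimes\beta'_t\|_2\lesssim\epsilon$. The root contributes $\lesssim\epsilon$, and Alice's nodes contribute nothing. At a node of Bob, the expected increment is

$$
(\mathbb E_w\xi_w-\xi_v)\otimes\beta'_v+\mathbb E_w(\xi_w-\xi_v)\otimes(\beta_w-\beta_v),
$$

where $\xi_w-\xi_v=X_wS_w+e_v^\dagger X_w$. By (B3) and (B4), the first term has norm $\lesssim u_v$. These terms total $\lesssim\epsilon$ by (B5).

Let $Y$ be the sum of $\mathbb E_w\|\beta_w-\beta_v\|_2^2$ along a path. By (A1), the expected remainder of this sum from any node is at most $d^2$. Expanding $Y^3$ into ordered triples and conditioning successively gives $\mathbb EY^3\le6d^6$. By (B3) and Cauchy–Schwarz, the second terms total

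$$
\lesssim\mathbb E\big[(\kappa_t+z_*\sqrt{\kappa_t})\sqrt Y\big]\lesssim\epsilon .
$$

The last step is Hölder's inequality, with exponents $(2,2)$ for the first summand and $(12/7,4,6)$ for the second.

By symmetry, $\|\mathbb E\,\alpha'_t\otimes\zeta_t\|_2\lesssim\epsilon$. By (B5), $\|\mathbb E\,\xi_t\otimes\zeta_t\|_2\lesssim\epsilon$. Finally, $S_t^2-\alpha'_t$ and $T_t^2-\beta'_t$ have root mean square $\lesssim\epsilon$, and $\mathbb E\,\alpha'_t\otimes\beta'_t=I$. Both operators in (B2) are therefore within $\lesssim\epsilon$ of $I$. ∎

### 2. Conditioning a protocol on many systems

On a system of dimension $k$, choose finitely many pure states $\phi_z$ and weights $p_z$ that reproduce the second Haar moment. They exist by Carathéodory's theorem. Measure $\{kp_z\phi_z\}$ and record $\hat\phi_z=(k+1)\phi_z-I$. This operator has trace one, and its expectation is the measured state [21].

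Apply this measurement to every factor of the Choi state of a channel on $n$ bipartite systems. Call the outcomes on $\bar A_i,A'_i,\bar B_i,B'_i$ respectively $x_i,a_i,y_i,b_i$, and set

$$
\hat J_i=\hat\phi_{x_i}\otimes\hat\phi_{a_i}\otimes\hat\phi_{y_i}\otimes\hat\phi_{b_i},\qquad\|\hat J_i\|_2\lesssim1 .
$$

**Lemma 11.** *Suppose the channel is LOCC. Let $E$ be an event of probability $2^{-\Lambda}$ determined by the outcomes, and let $X_i$ be the expectation of $\hat J_i$ given $E$. Then $\sum_i\nu(X_i)^2\lesssim\Lambda$.*

*Proof.* Pad the protocol so that its transcript $T=(m_1,\dots,m_\ell)$ has fixed length and Alice sends the odd messages. Put $U_i=(x_i,a_i)$ and $V_i=(y_i,b_i)$. Let $P$ be the joint law of the transcript and the outcomes, and let $Q=P(\cdot|E)$, so that $D(Q\|P)=\Lambda$. Mutual informations refer to $Q$.

Under $P$, all the $x_i$ and $y_i$ are independent. Moreover, given any initial part of the transcript, the quantum state is a product across the cut. Hence, under $P$:

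- for odd $j$, $(x^n,m_j)$ is independent of $y^n$ given $m_{<j}$, and symmetrically for even $j$;
- $U^n$ is independent of $V^n$ given $T$.

For $H,G\subseteq[n]$, define

$$
\begin{aligned}
F_0&=D(Q_{x_Hy_G}\|P_{x_Hy_G}),\\
F_1&=\sum_{j\text{ even}}I(m_j;x_H|y_G,m_{<j})+I(b_G;U_H|y_G,T),\\
F_2&=\sum_{j\text{ odd}}I(m_j;y_G|x_H,m_{<j})+I(a_H;y_G|x_H,T),\\
F_3&=D(Q_{U_HV_GT}\|P_{U_HV_GT}).
\end{aligned}
$$

By data processing, $F_0,F_3\le\Lambda$. Expand $F_3$ by the chain rule in the order $(x_H,y_G),m_1,\dots,m_\ell,a_H,b_G$. By the independence statements above, each term of $F_1$ and $F_2$ is bounded by the corresponding conditional divergence. So all four functions take values in $[0,\Lambda]$. The functions $F_0,F_1,F_3$ are nondecreasing in $H$, and $F_0,F_2,F_3$ are nondecreasing in $G$.

Choose $s,u$ independently and uniformly in $[1/4,3/4]$. Put each index in $H$ with probability $s$, and in $G$ with probability $u$, independently. For a given $i$, write $h=H\setminus\{i\}$ and $g=G\setminus\{i\}$. For fixed $s,u$,

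$$
\partial_s\,\mathbb EF(H,G)=\sum_i\mathbb E\,[F(h\cup i,G)-F(h,G)].
$$

Suppose $F$ takes values in $[0,\Lambda]$ and is nondecreasing in $H$. The average of this derivative is at most $2\Lambda$, and each bracket is nonnegative. The events $i\in G$ and $i\notin G$ both have probability at least $1/4$. Hence

$$
\sum_i\mathbb E\,[F(h\cup i,g')-F(h,g')]\le8\Lambda
\quad\text{for }g'=g\text{ and for }g'=g\cup i .
$$

The same holds with the two sets exchanged.

Let $\epsilon_i^2$ be the sum of the following expected increments from $(h,g)$: those of $F_0$ and $F_1$ on adding $i$ to $h$, those of $F_0$ and $F_2$ on adding $i$ to $g$, and that of $F_3$ on adding $i$ to both. Then $\sum_i\epsilon_i^2\le48\Lambda$. It remains to show that $\nu(X_i)\lesssim\epsilon_i$.

Build a tree with probabilities given by $Q$ and the independent choice of $(h,g)$. Its root reveals $\omega=(h,g,x_h,y_g)$. The messages $m_j$ follow. Then Alice reveals $a_h$, and finally Bob reveals $b_g$.

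Let $\tilde\alpha_v=d_{A_i}\mathbb E_Q[\hat\phi_{x_i}|v]^{\mathsf T}$. Let $\alpha'$ be $I$ plus the increments of $\tilde\alpha$ at Alice's nodes other than the root. Orthogonality of increments and Pinsker's inequality give

$$
\mathbb E\|\tilde\alpha_t-\alpha'_t\|_2^2\lesssim
\mathbb ED(Q_{x_i|\omega}\|P_{x_i})+\sum_{j\text{ even}}I(m_j;x_i|\omega,m_{<j})+I(b_g;x_i|\omega,T,a_h)\le\epsilon_i^2 .
$$

Indeed, the first term is the increment of $F_0$, and the others together are at most the increment of $F_1$. Define $\tilde\beta,\beta'$ from $y_i$ in the same way. The increments of $F_0$ and $F_2$ give $\mathbb E\|\tilde\beta_t-\beta'_t\|_2^2\lesssim\epsilon_i^2$.

In the original experiment, the state of the $i$th system given $(U_h,V_g,T)$ is a product state. Write it as $J_{\mathcal A_t\otimes\mathcal B_t}$, which defines the leaf maps. This state equals $\mathbb E_P[\hat J_i|t]$. The increment of $F_3$ is $\mathbb ED(Q_{U_iV_i|t}\|P_{U_iV_i|t})$, so Pinsker's inequality gives

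$$
\mathbb E\,\big\|\mathbb E_Q[\hat J_i|t]-J_{\mathcal A_t\otimes\mathcal B_t}\big\|_2^2\lesssim\epsilon_i^2 .
$$

Averaging over leaves bounds the last term of (B1). Taking partial traces shows that $\tilde\alpha_t-\alpha_t$ and $\tilde\beta_t-\beta_t$ have mean square $\lesssim\epsilon_i^2$, which bounds the other two terms. ∎

### 3. Proof of Proposition 4

Let $J_i=J_{\mathcal N_i}$, $\nu_i=\nu(J_i)$ and $\Sigma=\sum_i\nu_i^2$. By Lemma 10 we may assume $\Sigma>0$. Choose a subgradient $W_i$ of $\nu^2$ at $J_i$. Since $\nu$ is 1-Lipschitz, $\|W_i\|_2\le2\nu_i$. Let $E$ be the event

$$
\sum_i\mathrm{Tr}\,W_i(\hat J_i-J_i)\ge-\Sigma/2 .
$$

For the target channel, the summands are independent, centered, and of size $\lesssim\nu_i$. By Hoeffding's inequality, $E$ fails with probability at most $p=2^{-d^{-C}\Sigma}$ for a suitable $C$.

For an LOCC channel under which $E$ has probability $2^{-\Lambda}>0$, Lemma 11 gives

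$$
\Lambda\gtrsim\sum_i\nu(X_i)^2\ge\Sigma+\sum_i\mathrm{Tr}\,W_i(X_i-J_i)\ge\Sigma/2 .
$$

After enlarging $C$, every LOCC channel therefore gives $E$ probability at most $p$.

Let $0\le\Pi\le I$ be the measurement operator of $E$. Suppose $\mathcal E$ has a decomposition (3) and its Choi operator is within $\varepsilon$ of the target in trace norm. Then

$$
1-p-\varepsilon\le\mathrm{Tr}\,\Pi J_{\mathcal E}\le\gamma\sum_t\mathrm{Tr}\,\Pi J_{\mathcal M_t}\le\gamma p .
$$

So $\gamma\ge(1-\varepsilon)/p-1$. Finally, $\Sigma\gtrsim\sum_i\mu(\mathcal N_i)^2$ by Lemma 10. ∎

## Appendix C: Proof of the upper bound on the entanglement cost

### 1. Limiting the number of rounds

The cost of our protocol depends logarithmically on the number of rounds, so a crude bound is enough. A classical counterpart appears in Ref. [16].

**Lemma 12.** *For every LOCC channel $\mathcal M$ and $0<\kappa\le1$, there is an LOCC channel $\mathcal M'$ given by a tree of depth $O(\kappa^{-4})$ with $\|J_{\mathcal M}-J_{\mathcal M'}\|_2\lesssim\kappa$.*

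*Proof.* Fix a Hermitian $W$ with $\|W\|_2\le1$. For normalized effects $\alpha,\beta$, let $f(\alpha,\beta)\in[-1,1]$ be the maximum of $\mathrm{Tr}\,WJ_{\mathcal A\otimes\mathcal B}$ over CP maps with these effects. Define

$$
\Phi(\alpha,\beta)=\sup\mathbb E\big[f(\alpha_t,\beta_t)-\kappa^3\,\mathrm{depth}(t)\big],
$$

where the supremum is over trees with Alice and Bob martingales of normalized effects starting at $(\alpha,\beta)$. Then $f\le\Phi\le1$. The function $\Phi$ is measurable, being a supremum of semialgebraic functions over countably many tree shapes. Prepending one step shows that, in either argument, the concave envelope of $\Phi$ exceeds $\Phi$ by at most $\kappa^3$.

Let $\sigma,\tau$ be independent random normalized effects with mean $I$. Choose smooth, compactly supported densities for them whose second derivatives in unit directions have $L^1$ norm $\lesssim1$. Products of one-dimensional bumps of width $d^{-2}$ will do. Set

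$$
\tilde\Phi(\alpha,\beta)=\mathbb E_{\sigma,\tau}\,\Phi\big((1-\kappa)\alpha+\kappa\sigma,\ (1-\kappa)\beta+\kappa\tau\big).
$$

Mixing the optimal CP maps with maps of effects $\sigma,\tau$ gives $\tilde\Phi\ge f-4\kappa$. Jensen's inequality for the envelopes gives $\tilde\Phi(I,I)\le\Phi(I,I)+2\kappa^3$.

The smoothing preserves concavity. It turns a function bounded by $\kappa^3$ into one with second derivatives $\lesssim\kappa^3/\kappa^2$. So for some $c\lesssim\kappa$, the function $\tilde\Phi-c(\|\alpha\|_2^2+\|\beta\|_2^2)$ is concave in each argument. Its expectation cannot increase along the martingales of $\mathcal M$. Therefore

$$
\mathrm{Tr}\,WJ_{\mathcal M}\le\mathbb Ef(\alpha_t,\beta_t)\le\Phi(I,I)+d^C\kappa .
$$

A tree attaining $\Phi(I,I)$ within $\kappa$ has expected depth at most $3\kappa^{-3}$. Cutting it at depth $\lceil3\kappa^{-4}\rceil$ changes $\mathbb Ef$ by at most $2\kappa$. Since $W$ was arbitrary, $J_{\mathcal M}$ is within $\lesssim\kappa$ of the convex hull of the Choi states of trees of that depth. A mixture requires one more level. ∎

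### 2. Compressing sparse messages

Our quantum messages are registers $\mathbb C|\mathrm{vac}\rangle\oplus\mathbb C^d$. The following is a form of Schumacher compression [22].

**Lemma 13.** *Suppose $\mathcal N$ is implemented exactly by LOCC and a fixed sequence of $k$ such messages with fixed directions. Let $p_j$ be the largest probability, over inputs, that message $j$ would be found outside the vacuum. If $\sum_jp_j\le p<1/2$, then $E_C(\mathcal N)\le p\log(edk/p)$.*

*Proof.* Run $n$ copies in parallel. The event that message $j$ of one copy is not vacuum corresponds to an effect at most $p_jI$ on the input of that copy. These effects commute across copies. So for any joint input, the number of non-vacuum messages is a mixture of sums of independent Bernoulli variables with parameters at most $p_j$. It exceeds $(p_j+\tau)n$ with probability at most $e^{-2n\tau^2}$.

For small $\tau>0$, the subspace with at most that many non-vacuum messages has dimension at most $2^{nh_2(p_j+\tau)}d^{n(p_j+\tau)}$. The sender tests for this subspace and teleports it. By gentle measurement and the triangle inequality over the $k$ messages, the diamond-norm error tends to zero.

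Letting $\tau\to0$, the rate is at most $\sum_jp_j\log(ed/p_j)$. Concavity gives the claim. ∎

### 3. Proof of Proposition 5

Fix $\kappa>\mu(\mathcal N)$. Teleporting Bob's input and output gives $E_C\le\log d$, so we may assume that $\kappa$ is smaller than a suitable fixed power of $1/d$. By Lemmas 3 and 12, some LOCC channel $\mathcal M$ with $O(\kappa^{-4})$ rounds has $\mu(\mathcal M,\mathcal N)<\delta$, where $\delta\lesssim\kappa$.

Run $\mathcal M$ as in Lemma 9, with the Kraus indices of the final local channels also announced. At each node $v$, the speaker applies local operators $M_w$ with $\sum_wM_w^\dagger M_w=I$. The local registers have dimension at most $d$. Let $K_t$ be the product of these operators along the path to $t$.

After adding outcomes with zero Kraus operator, the unitary freedom of dilations gives operators $L_t$ with

$$
\sum_t\mathrm{Ad}_{L_t}=\mathcal N,\qquad\Big\|I-\sum_tK_t^\dagger L_t\Big\|_\infty\le\delta .
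$$

**The corrections.** Working up from the leaves, define

$$
L_v=\sum_wM_w^\dagger L_w,\qquad D_w=L_w-M_wL_v,\qquad\Gamma_v=\sum_wD_w^\dagger D_w .
$$

Then

$$
\sum_wM_w^\dagger D_w=0,\qquad\sum_wL_w^\dagger L_w=L_v^\dagger L_v+\Gamma_v . \tag{C1}
$$

Put $G_t=0$, $G_v=\Gamma_v+\sum_wG_w$ and $g_v=\mathrm{Tr}\,G_v$. When $g_v>0$, put $\hat G_v=G_v/g_v$. At the root, $L_o=\sum_tK_t^\dagger L_t$, and (C1) telescopes to

$$
G_o=I-L_o^\dagger L_o,\qquad\sum_v\mathrm{Tr}\,\Gamma_v=g_o\le2d\delta. \tag{C2}
$$

**Configurations.** Each party's space is the direct sum of a main register, a *reserve* isomorphic to $AB$, and an idle vector $|\Omega\rangle$. Between operations, only three joint sectors are populated:

- both parties use their main registers;
- Alice uses her reserve and Bob is idle;
- Bob uses his reserve and Alice is idle.

The *configuration* $(L;R^A,R^B)$ means that the accumulated Kraus operator is $L\oplus\sqrt{R^A}\oplus\sqrt{R^B}$ on these sectors.

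The *weight* of a message is $\|Y\|_2^2$, where $Y$ is the part of the accumulated operator in which the message is not vacuum. The total weight, over all messages and classical histories, bounds $\sum_jp_j$ in Lemma 13.

We need three operations, which we describe for Alice.

*Transfer.* Let $0\le X\le R^A$. By (F), Alice splits her reserve into $\sqrt{R^A-X}\oplus\sqrt X$. She sends the second summand and is idle in that branch. By (F) again, Bob merges it with his reserve. The configuration becomes $(L;R^A-X,R^B+X)$, and the weight is $\mathrm{Tr}\,X$.

*Payout.* Let $xI\le R^A$. Alice splits off $\sqrt x\,I$ as a separate, announced measurement outcome. On that outcome she applies $\mathcal N$, sends $B'$, and the run ends. This contributes $x\mathcal N$ to the implemented map, reduces $R^A$ by $xI$, and has weight $\lesssim x$.

*Injection.* Let $v$ be Alice's node. Suppose the configuration is $(L_v;\Gamma_v+\sum_wR^A_w,R^B)$ with all $R^A_w\ge0$, and let $(c_w)$ be a probability vector. Alice introduces a register for $w$ and applies an isometry that acts on her three sectors as follows:

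- on the main register, it is $M=\sum_w|w\rangle M_w$;
- on the reserve, it produces $\big(\sum_w|w\rangle D_w\big)\oplus\big(\sum_w|w\rangle\sqrt{R^A_w}\big)$, by (F);
- on the idle vector, it appends $\sum_w\sqrt{c_w}|w\rangle$.

In the summand containing $D_w$, she places her tensor factor in her main register and sends Bob his factor. In all other summands the message is vacuum. The three images are orthogonal, so this is an isometry. The weight is $\mathrm{Tr}\,\Gamma_v$.

Bob coherently moves a non-vacuum message into his main register and records in a flag qubit that he has done so. He measures the flag in the basis $|\pm\rangle$ and announces the sign. Up to an overall factor $1/\sqrt2$, the reserves are unaffected and the main sector holds

$$
ML_v\pm\sum_w|w\rangle D_w .
$$

If the sign is negative, Alice applies $2MM^\dagger-I$ on her main sector and the identity elsewhere. By (C1), this restores the plus sign. The two signs now give the same operator and can be treated as one history. Alice finally measures and announces $w$, leaving the configuration $(L_w;R^A_w,c_wR^B)$.

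**The start.** Let $c=1+\delta+2g_o$. We multiply all amplitudes by $c$, which can only overestimate weights. We thus start from $(cI;0,0)$ and must implement $c^2\mathcal N$.

The operator $L_o$ is produced by the linear-combination technique [23]. Choose $\theta$ with $c\cos^2\theta=1$, and let $X=(L_o-I)/(c-1)$, which is a contraction. Bob sends his input with amplitude $\sin\theta$. In that branch Alice applies $X\oplus\sqrt{I-X^\dagger X}$. She keeps the second summand in her reserve and returns Bob's factor of the first.

Bob now rotates by $\theta$ between the branch in which he kept his system and the branch in which it was returned. The two outputs are

$$
c\cos^2\theta\,I+c\sin^2\theta\,X=L_o
\qquad\text{and}\qquad
c\sin\theta\cos\theta\,(X-I).
$$

He sends the second to Alice, who merges it into her reserve. The three messages have weight $\lesssim c(c-1)\lesssim\delta$.

All these steps are isometric, so Alice's reserve is now $c^2I-L_o^\dagger L_o=G_o+(c^2-1)I$. She pays out $(c^2-1-4g_o)I$ and transfers half of the remainder to Bob.

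**The rounds.** We maintain the following invariant at each node $v$. If $g_v>0$, the configuration is

$$
(L_v;\,g_vr^A_v,\,g_vr^B_v),\qquad r^A_v,r^B_v\ge0,\qquad r^A_v+r^B_v=\hat G_v+4I .
$$

If $g_v=0$, it is $(L_v;0,0)$. In that case all later corrections vanish, and the parties simply continue with $\mathcal M$.

Suppose $v$ is Alice's and $g_v>0$; Bob's nodes are symmetric. Put $x=\mathrm{Tr}\,\Gamma_v$.

1. If $r^A_v\not\ge I$, the parties *rebalance*. Two transfers, of weight $\lesssim g_v$, make $r^A_v=r^B_v\ge2I$.
2. For children with $g_w>0$, set $r^A_w=r^A_v+\hat G_w-\hat G_v$ and $r^B_w=r^B_v$. These are positive semidefinite because $r^A_v\ge I\ge\hat G_v$.
3. Bob transfers $xr^B_v$ and keeps $\sum_wg_wr^B_w$. Using $g_v=x+\sum_wg_w$ and $G_v=\Gamma_v+\sum_wG_w$, Alice's reserve becomes
$$
g_vr^A_v+xr^B_v=\Gamma_v+4xI+\sum_wg_wr^A_w .
$$
4. Alice pays out $4xI$ and performs an injection with $c_w\propto g_w$. If all $g_w$ vanish, any probability vector will do.

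This restores the invariant. At a leaf, the accumulated operator is $L_t$. By (C2), the payouts add up to $(c^2-1)\mathcal N$. The implemented map is therefore exactly $c^2\mathcal N$.

**The cost.** Steps 3 and 4 have total weight $\lesssim\sum_v\mathrm{Tr}\,\Gamma_v=g_o$.

To bound the weight of rebalancing, assume $g_o>0$ and consider an auxiliary walk. From $v$ it moves to $w$ with probability $g_w/g_v$, and it halts with probability $\mathrm{Tr}\,\Gamma_v/g_v$. It visits $v$ with probability $g_v/g_o$. Give $\hat G$ the value $\Gamma_v/\mathrm{Tr}\,\Gamma_v$ on halting. Then $\hat G$ is a martingale of density operators, so by (A1) its expected total squared increment is at most one.

Let $Z$ be the change in the pair $(r^A,r^B)$ since the last rebalancing, or since the start. Extend the rule of step 2 to the halting step. Each step adds the increment of $\hat G$ to one component of $Z$, so it raises $\|Z\|_2^2$ in expectation by the mean square of that increment. A rebalancing occurs only when $\|Z\|_2>1$, and it resets $Z$ to zero. The expected number of rebalancings is therefore at most one. Equivalently, the sum of $g_v$ over rebalancing nodes is at most $g_o$.

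The total weight is thus $\lesssim\kappa$. Each round fits into a fixed list of $O(1)$ messages, with unused ones left as vacuum, so $k=O(\kappa^{-4})$. Lemma 13 gives $E_C(\mathcal N)\lesssim\kappa\log(2/\kappa)$. Let $\kappa$ decrease to $\mu(\mathcal N)$. ∎

## Appendix D: Proofs for the examples

*Proof of Proposition 6.* Let $\rho_q=\frac34|\psi_0\rangle\langle\psi_0|+\frac14|\psi_1\rangle\langle\psi_1|$, where

$$
|\psi_0\rangle=\sqrt{1-q}\,|00\rangle+\sqrt q\,|11\rangle,\qquad
|\psi_1\rangle=\sqrt{1-q}\,|01\rangle+\sqrt q\,|10\rangle .
$$

The partial transpose of $\rho_q+2q|10\rangle\langle10|$ consists of two $2\times2$ blocks with positive diagonals and determinants $0$ and $q(1-q)/2$. This two-qubit operator is therefore PPT, and hence separable [24]. Subtracting $2q|10\rangle\langle10|$ gives $\gamma_{\rm LOCC}(\rho_q)\le1+4q$.

The support of $\rho_q$ is spanned by the orthonormal vectors $(\sqrt{1-q}\,|0\rangle\pm\sqrt q\,|1\rangle)\otimes|\pm\rangle$. On this subspace, tracing out Bob is a measure-and-prepare channel. For states supported on such a subspace, $E_C$ equals the entanglement of formation [25].

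The concurrence of $\rho_q$ is $\sqrt{q(1-q)}$. Wootters' formula [26] gives

$$
E_C(\rho_q)=h_2\!\left(\frac{1-\sqrt{1-q(1-q)}}2\right)\ge h_2\!\left(\frac{q(1-q)}4\right).\qquad∎
$$

*Proof of Proposition 7.* The gate maps $\cos\varphi\,|{+}{+}\rangle+i\sin\varphi\,|{-}{-}\rangle$ to the state of the same form with angle $\varphi+\theta$ (compare Ref. [27]). The second state can be prepared by first preparing the first and then simulating the gate. Since the cost of a pure state is its entanglement entropy, taking $\varphi=\pi/8$ gives

$$
E_C(\mathcal U_\theta)\ge h_2\big(\sin^2(\pi/8+\theta)\big)-h_2\big(\sin^2(\pi/8)\big)=\Omega(\theta).
$$

For the overhead, expand the $n$-fold gate as $\sum_{S\subseteq[n]}c_SZ_S\otimes Z_S$. Let $K$ be the part with $|S|\le2n\sin^2\theta$. For small $\theta$ it has at most $N=2^{nh_2(2\sin^2\theta)}$ terms. The Choi vectors of the terms are orthonormal, and under the weights $|c_S|^2$ the size $|S|$ is binomial with mean $n\sin^2\theta$. Hence $\|J_{\mathrm{Ad}_K}-J_{\mathcal U_\theta^{\otimes n}}\|_1\to0$.

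We decompose $\mathrm{Ad}_K$ by polarization, as in Refs. [3, 5]:

$$
Z_S\,\rho\,Z_{S'}=2\sum_{k=0}^3i^k\,\mathrm{Ad}_{(Z_S+i^kZ_{S'})/\sqrt8}(\rho).
$$

The four operators on the right form a local instrument. Apply this identity on both sides of the cut, for every pair $S,S'$. Since $\mathrm{Ad}_K$ preserves Hermiticity, we may replace the resulting coefficients by their real parts. Therefore

$$
\gamma_{\rm LOCC}(\mathrm{Ad}_K)\le4\Big(\sum_{|S|\le2n\sin^2\theta}|c_S|\Big)^2\le4N .
$$

The exponent is thus at most $h_2(2\sin^2\theta)=O(\theta^2\log(1/\theta))$. ∎
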